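# Which Samplings Carry a Convergent Graph Laplacian? A Criterion for Local Graphs with Symmetric Non-negative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal known at finitely many points of a sphere can be filtered cheaply with a polynomial in a sparse graph Laplacian. For the filter to respect rotations, one wants this matrix to be close to the Laplace–Beltrami operator. A graph Laplacian is symmetric, however, and symmetry couples the conditions imposed at different vertices. What this costs on a given sampling has remained unclear.

We determine the cost for graphs with non-negative weights and short edges, on any closed Riemannian manifold, with errors measured uniformly over the vertices. Assume that all balls of a small radius $r$ carry comparable shares of the sampling. Prescribe bounded drifts and uniformly elliptic diffusion tensors at the vertices, with no continuity assumption. We prove that a graph with edges of length $O(r)$ produces them, up to $O(r)$, as soon as they satisfy an integration by parts formula with a third order remainder. Conversely, the drifts and tensors of every such graph satisfy this formula. It follows that the least error over all graphs is given by a discrepancy of the sampling, up to constant factors and an additive $O(r)$.

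On HEALPix we obtain symmetric graph Laplacians with a bounded number of neighbors that converge uniformly and spectrally. Their equivariance error on $C^3$ signals is $O(n^{-1/2})$. On general equal area samplings, bounded neighborhoods do not suffice, and we find the sharp trade-off. For a non uniform limiting density bounded above and below, we find the exact limit of the least error when the edges shrink slowly. On the equiangular grid, no graphs with shrinking edges are asymptotically equivariant.

## 1 Introduction and general background

### 1.1 Introduction

DeepSphere [2, 3] replaces spherical convolutions by polynomials in the Laplacian $\mathbf D-\mathbf W$ of a graph drawn on the pixels. Milani [1] studied when such filters commute with rotations. For equal area samplings he proved pointwise convergence of the heat kernel graph Laplacian, with a kernel that covers more than $n^{4/5}$ of the $n$ pixels.

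Two questions remain from that work. First, its experiments with Gaussian weights on HEALPix [4] indicate that the number of neighbors has to grow with the resolution. Is this due to the weights or to the sampling? Second, a symmetric Laplacian has an orthogonal Fourier matrix, whereas a finite element Laplacian need not. Section 5.3 of [1] asks what this constraint means on non uniform samplings, where the graph of Khasanova and Frossard [5] seemed to do well despite it.

Both are instances of one problem: *given the sampling and the length of the edges, how close to the Laplace–Beltrami operator can any graph Laplacian be?*

The answer depends on how well the sampling satisfies the divergence theorem. The divergence of a vector field $u$ has mean zero on a closed manifold, but not on the sample points. A graph with edges of length $r$ can absorb the part of this error that is controlled by $r^2$ times the symmetrized third derivative of $u$. The rest appears as an error in the Laplacian. Our main result is that, on samplings regular at scale $r$, there is no other obstruction.

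The remainder of this chapter defines the errors. Chapter 2 reviews earlier work and introduces the discrepancy. Chapter 3 states and proves the criterion, and Chapter 4 applies it to HEALPix, to equal area samplings and to non uniform ones. Chapter 5 compares the outcomes. Spectral convergence is treated in the Appendix.

### 1.2 Samplings, graphs and their moments

Let $M$ be a closed connected smooth Riemannian manifold of dimension $d\ge2$. Let $\mu$ be its normalized volume and $\Delta=\operatorname{div}\nabla$. Balls are closed, and vectors are identified with covectors. For a symmetric tensor put $|S|=\max_{|e|=1}|S(e,\dots,e)|$. For a symmetric matrix, $|H|_1$ is the trace norm and $H^-=\max(0,-\lambda_{\min}(H))$. The map $H\mapsto H^-$ is subadditive.

**Samplings.** A sampling $X$ consists of points $x_1,\dots,x_n\in M$, possibly repeated, with masses $\nu_i>0$ of sum one. We write $\nu=\sum\nu_i\delta_{x_i}$. It is *$(r,\Lambda)$-regular* if
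$$\Lambda^{-1}r^d\le\nu(B(x,r))\le\Lambda r^d\qquad\text{for all }x\in M.$$
Unless stated otherwise, constants $c,C$ depend only on $M$ and $\Lambda$. By covering and packing, regularity gives $\nu(B(x,t))\asymp t^d$ for $r\le t\le1$. It also gives
$$m_i:=\nu_i\int_{B(x_i,r)}\frac{d\mu(y)}{\nu(B(y,r))}\asymp\nu_i .\tag{1}$$
The measure $m=\sum m_i\delta_{x_i}$ is obtained from $\mu$ by moving mass a distance at most $r$.

**Graphs.** A *graph of range $r$* is a symmetric matrix $W=(w_{ij})$ with $w_{ij}\ge0$, and $w_{ij}=0$ when $\operatorname{dist}(x_i,x_j)>r$. Ranges never exceed $r_M$, the minimum of $1$ and half the injectivity radius. The Laplacian is
$$Lf(x_i)=\frac1{\nu_i}\sum_jw_{ij}\big(f(x_j)-f(x_i)\big).$$
For equal masses, $-L=n(\mathbf D-\mathbf W)$ is the symmetric Laplacian of DeepSphere. Unequal masses play the role of a lumped mass matrix. In either case the masses are given and only the weights may be chosen.

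**Moments.** With $z_{ij}=\exp_{x_i}^{-1}x_j$, the drift and diffusion tensor of $W$ are
$$b_i(W)=\frac1{\nu_i}\sum_jw_{ij}z_{ij},\qquad a_i(W)=\frac1{2\nu_i}\sum_jw_{ij}\,z_{ij}\otimes z_{ij}.$$
We denote this collection by $\operatorname{mom}(W)$.

**Definition 1.1.** The *defect* of a graph and the *least defect* of a sampling are
$$e(W)=\max_i\max\big(|b_i(W)|,\,|a_i(W)-I|\big),\qquad E(X,r)=\inf\{e(W):W\text{ has range }r\}.$$

The empty graph has defect $1$, so $E\le1$.

### 1.3 The equivariance error

On $\mathbb S^2$ we follow [5] and compare the responses to one signal placed at two vertices:
$$\operatorname{Eq}(W)=\sup\big\{|L(f\circ g^{-1})(x_j)-Lf(x_i)|:\ g\in SO(3),\ gx_i=x_j,\ \|f\|_{C^3}\le1\big\}.$$
This is the commutator of $L$ with a rotation, evaluated where no interpolation is needed. To fix the scale, call $W$ *normalized* if $\sum_i\nu_i\operatorname{tr}a_i(W)=2$.

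**Proposition 1.** *For a graph of range $r$,*
$$c\,e(W)\le\sup_{\|f\|_{C^3}\le1}\max_i|Lf(x_i)-\Delta f(x_i)|\le C\,(e(W)+r).$$
*On $\mathbb S^2$ we have $\operatorname{Eq}(W)\le C(e(W)+r)$, and $\operatorname{Eq}(W)\ge c\,e(W)$ if $W$ is normalized. The constants depend only on $M$.*

*Proof.* Taylor's formula gives
$$Lf(x_i)=b_i\cdot\nabla f+a_i:\nabla^2f+O(r\operatorname{tr}a_i\,\|f\|_{C^3}).$$
This proves both upper bounds, since $\Delta$ commutes with rotations.

Next let $f$ equal $v\cdot z+\frac12H(z,z)$ in normal coordinates on $B(x_i,r_M)$, with a fixed cutoff outside. Then $Lf(x_i)=b_i\cdot v+a_i:H$ and $\Delta f(x_i)=\operatorname{tr}H$, which proves the first lower bound. On the sphere the same functions give
$$|b_i-g^*b_j|+|a_i-g^*a_j|\le C\operatorname{Eq}(W)\qquad\text{whenever }gx_i=x_j.$$
Average over these $g$, and then over $j$ with weights $\nu_j$. The averages of $g^*b_j$ and $g^*a_j$ are $0$ and $I$. ∎

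## 2 Discrete Laplacians and the symmetry constraint

### 2.1 Earlier constructions

**Kernel graphs.** Pointwise limits of kernel graphs on random samples, including the drift caused by a non uniform density, are described in [6, 7, 8]. Ting, Huang and Jordan [9] analyze them through drift and diffusion tensors. Deterministic samplings of the sphere are treated in [1, 3], and [3] observes numerically that the graph of [5] is not equivariant. Burago, Ivanov and Kurylev [10] prove spectral convergence when the edges are much longer than the mesh size. These convergence theorems concern specified weights and growing neighborhoods.

**Optimized weights.** Without symmetry, each vertex is a separate problem. Positive stencils go back to Motzkin and Wasow [11], and Seibold [12] constructs minimal ones on point clouds using Farkas' lemma. Wardetzky et al. [13] identify the planar meshes that carry symmetric positive weights with zero drift. Conservative meshfree schemes [14, 15] solve global systems in which the masses are part of the construction. We know of no earlier criterion that combines symmetry, positivity, locality, second moments and prescribed masses.

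**Reversibility.** A diffusion $a:\nabla^2+b\cdot\nabla$ is symmetric with respect to a density $\rho$ exactly when $\operatorname{div}(\rho a)=\rho b$. This is due to Kolmogorov [16], and Theorem 3.1 is a counterpart for point sets. Its easy half is a form of Stein's exchangeable pair identity [17]. Its hard half uses a one-sided variant of the Lipschitz truncation method of Acerbi and Fusco [18].

### 2.2 Notions of differential geometry

For a smooth vector field $u$, let $\mathsf Du$ and $\mathsf D^3u$ be the full symmetrizations of the tensors $\nabla u$ and $\nabla^3u$. By the Ricci identity, the double trace of $\mathsf D^3u$ is $\Delta\operatorname{div}u+\frac23\operatorname{div}(\operatorname{Ric}u)$. Hence
$$|\Delta\operatorname{div}u|\le C\big(|u|+|\mathsf Du|+|\mathsf D^3u|\big).\tag{2}$$

A *jet* $P=(v_i,H_i)_i$ assigns a vector and a symmetric matrix to each vertex. Put
$$s_{ij}(P)=v_i\cdot z_{ij}+\tfrac12H_i(z_{ij},z_{ij})+v_j\cdot z_{ji}+\tfrac12H_j(z_{ji},z_{ji}),$$
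and pair jets with moments by $\langle(b,a),P\rangle=\sum_i\nu_i(b_i\cdot v_i+a_i:H_i)$. Symmetry of $W$ gives
$$\langle\operatorname{mom}(W),P\rangle=\tfrac12\sum_{i,j}w_{ij}s_{ij}(P).\tag{3}$$

The jet of a vector field is $Ju=(u(x_i),\mathsf Du(x_i))_i$. Let $\gamma:[0,1]\to M$ be the short geodesic from $x$ to $y$, and let $\varphi=u(\gamma)\cdot\gamma'$. Then $s_{ij}(Ju)=s^u(x_i,x_j)$, where
$$s^u(x,y)=\varphi(0)-\varphi(1)+\tfrac12\big(\varphi'(0)+\varphi'(1)\big)=\tfrac12\int_0^1t(1-t)\,\mathsf D^3u(\gamma',\gamma',\gamma',\gamma')\,dt.\tag{4}$$
The second equality is the error formula of the trapezoid rule, applied to $\varphi'$.

### 2.3 The divergence discrepancy

**Definition 2.1.** Put
$$[u]_r=\int\sup_{B(x,r)}\big(|u|+|\mathsf Du|+|\mathsf D^3u|\big)\,d\nu(x).$$
The *discrepancy* $D(X,r)$ is the least $\varepsilon\ge0$ such that every smooth vector field satisfies
$$\Big|\int\operatorname{div}u\,d\nu\Big|\le\varepsilon\int\big(|u|+|\mathsf Du|_1\big)\,d\nu+d\,r^2[u]_r .$$

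Always $D\le1$, and $D$ does not increase with $r$.

*Remark.* On a regular sampling, take $u$ supported in a ball of radius $s\in[r,1]$, with $|\nabla^ju|\le s^{1-j}$ for $j\le3$. Then $s^{-d}|\int\operatorname{div}u\,d\nu|\le C(D+r^2/s^2)$. So $D$ measures the fluctuations of the sampling density at scale $s$ in excess of $(r/s)^2$.

## 3 Graphs with prescribed moments

### 3.1 The criterion

**Theorem 3.1.**

*(i) Every graph of range $r$, on any sampling, satisfies*
$$|\langle\operatorname{mom}(W),Ju\rangle|\le\tfrac1{12}\,r^2\max_i\operatorname{tr}a_i(W)\,[u]_r\qquad\text{for all smooth }u.$$

*(ii) For every $\Lambda\ge1$ there are $K,r_0>0$, depending only on $M$ and $\Lambda$, with the following property. Let $r\le r_0$ and let $X$ be $(r,\Lambda)$-regular. Let vectors $b_i$ and symmetric tensors $a_i$ satisfy $|b_i|\le\Lambda$, $\Lambda^{-1}I\le a_i\le\Lambda I$, and*
$$|\langle(b,a),Ju\rangle|\le\Lambda r^2[u]_r\qquad\text{for all smooth }u.\tag{5}$$
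*Then there is a graph $W$ of range $Kr$ with $|b_i(W)-b_i|\le Kr$ and $|a_i(W)-a_i|\le Kr$ for all $i$. Moreover,*
$$w_{ij}\ge K^{-1}\nu_i\nu_j\,r^{-d-2}\qquad\text{whenever }\operatorname{dist}(x_i,x_j)\le4r.\tag{6}$$

**Theorem 3.2.**

*(i) For every sampling, $D(X,r)\le E(X,r)$.*

*(ii) For $\Lambda\ge1$ and $0<\eta<1$ there are $K,r_0>0$, depending only on $M,\Lambda,\eta$, with the following property. If $r\le r_0$, $X$ is $(r,\Lambda)$-regular and $D(X,r)\le1-\eta$, then*
$$E(X,Kr)\le D(X,r)+Kr.$$
*A graph satisfying (6) achieves this bound.*

Take $\eta=\frac12$ and recall that $E\le1$. Then every $(r,\Lambda)$-regular sampling with $r\le r_0$ satisfies
$$D(X,Kr)\le E(X,Kr)\le2D(X,r)+Kr.\tag{7}$$

**Corollary 3.3.** *Let $X_n$ be $(r_n,\Lambda)$-regular, with $r_n\to0$. The following are equivalent.*

*(a) $D(X_n,Cr_n)\to0$ for some constant $C\ge1$.*

*(b) There are graphs of range $O(r_n)$ such that $L_nf-\Delta f\to0$, uniformly over the vertices and over $\|f\|_{C^3}\le1$.*

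*(c) (For $M=\mathbb S^2$.) There are normalized graphs of range $O(r_n)$ whose equivariance error tends to zero.*

*In that case the graphs can be chosen so that their eigenvalues and eigenvectors converge as well.*

### 3.2 Proof of the criterion

By (3) and convex duality, an obstruction to a graph is a jet with $s_{ij}\ge0$ on all short edges. We show that such a jet is, up to a small error, the jet of a smooth field plus non-negative matrices. Hypothesis (5) controls the field, and ellipticity gives the matrices a favorable sign.

A set $\Gamma\subset\mathbb R^d\times\mathbb R^d$ is *monotone* if $(\xi-\xi')\cdot(x-x')\ge0$ for all $(x,\xi),(x',\xi')\in\Gamma$. We use two classical results.

* **Debrunner–Flor [19].** A monotone set whose values $\xi$ lie in a closed ball extends to a monotone set that has a value at every $x\in\mathbb R^d$, with all values in the same ball.
* **Mignot [20].** An everywhere defined monotone set is differentiable at almost every $x$. That is, it has one value $\xi$ there, and $\xi'=\xi+T(x'-x)+o(|x'-x|)$ for a matrix $T$ and all its elements $(x',\xi')$.

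#### 3.2.1 The Euclidean problem

Write $B_t=B(0,t)\subset\mathbb R^d$, and let $\mathsf D_0,\mathsf D_0^3$ be the Euclidean operators.

**Proposition 2.** *For $A\ge1$ and $\delta>0$ there is $\Theta=\Theta(d,A,\delta)\ge1$ with the following property. Let $\nu=\sum\nu_i\delta_{x_i}$ be a finite sum of positive masses in $B_3$ such that*
$$A^{-1}t^d\le\nu(B(x,t))\le At^d\qquad(x\in B_3,\ \Theta^{-1}\le t\le1).$$
*Suppose that the polynomials $P_i(y)=v_i\cdot(y-x_i)+\frac12H_i(y-x_i,y-x_i)$ satisfy $s_{ij}:=P_i(x_j)+P_j(x_i)\ge0$ for all $i,j$. Put $\sigma=\sum\nu_i\nu_js_{ij}$.*

*Then there is a smooth field $u=p+q$, where $p$ is polynomial of degree at most $3$, $\mathsf D_0^3p=0$ and $\|q\|_{C^4(B_3)}\le\Theta\sigma$, such that*
$$\sum_{x_i\in B_2}\nu_i\Big(|v_i-u(x_i)|+\big(H_i-\mathsf D_0u(x_i)\big)^-\Big)\le\delta\sigma.\tag{8}$$

*Proof.* Here constants depend only on $d$ and $A$, and $|P_i|=|v_i|+|H_i|$. Let $B\subset B_3$ be a ball of radius $\frac12$. A polynomial $p$ of degree at most $3$ has $|p|\ge c\|p\|_{C^4(B_3)}$ on some ball of radius $c$ inside $B$. So for $\Theta\ge C$,
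$$\|p\|_{C^4(B_3)}\le C\int_B|p|\,d\nu.\tag{9}$$

*Step 1: removing a polynomial field.* Let $\kappa(x,y)$ be the reproducing kernel in $L^2(\nu)$ of the polynomials of degree at most $2$. It is bounded on $B_3\times B_3$ by (9). Put $G_0(x,y)=\sum_j\nu_j\kappa(x,x_j)P_j(y)$. Then
$$P_i(y)+G_0(y,x_i)=\sum_j\nu_j\kappa(y,x_j)s_{ij}.$$
Multiplying by $\nu_i\kappa(x,x_i)$ and summing gives $|G_0(x,y)+G_0(y,x)|\le C\sigma$. The antisymmetric part $G$ of $G_0$ therefore satisfies
$$\sup_{B_3}|P_i-G(x_i,\cdot)|\le C\Big(\sigma+\sum_j\nu_js_{ij}\Big).\tag{10}$$

Let $p(x)=\nabla_yG(x,y)|_{y=x}$, a field of degree at most $3$. Antisymmetry gives $G(x,x)=0$ and $\mathsf D_0p(x)=\nabla_y^2G(x,y)|_{y=x}$. On any line, $G$ is a combination of $t'-t$, $t'^2-t^2$ and $tt'^2-t^2t'$. The component of $p$ along that line is thus quadratic, and so $\mathsf D_0^3p=0$.

Replace $P_i$ by $P_i-G(x_i,\cdot)$. This subtracts the jet of $p$ and leaves $s_{ij}$ unchanged. If $\sigma=0$, then $q=0$ works by (10). Otherwise we rescale so that
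$$\sigma=1,\qquad\sum\nu_i|P_i|\le C,\tag{11}$$
and it remains to find $q$.

*Step 2: the large jets.* Let $\Theta^{-1}\le t\le1$ and $y\in B_3$. By (11), some $x_j\in B(y,t)$ has $|P_j|\le Ct^{-d}$. Since $P_i(x_j)\ge-P_j(x_i)$,
$$P_i(y)\ge-Ct|P_i|-Ct^{-d}.$$
For $x_i\in B_2$, use this at $y=x_i\pm e$ with $|e|=1$, and at $y=x_i-\sqrt t\,v_i/|v_i|$ if $v_i\ne0$. We obtain
$$|v_i|+H_i^-\le C\sqrt t\,|P_i|+Ct^{-d-1}.\tag{12}$$

By (11), $\sum_{k\ge0}2^k\sum_{|P_i|>2^k}\nu_i\le C$. So for any $\epsilon>0$ there is $\lambda=2^k$, with $0\le k\le C/\epsilon$, such that $\lambda\sum_{|P_i|>\lambda}\nu_i\le\epsilon$. Choose first $t$ and then $\epsilon$ small, in terms of $d,A,\delta$. Then (11) and (12) give
$$\sum_{x_i\in B_2,\ |P_i|>\lambda}\nu_i\big(|v_i|+H_i^-+9\lambda\big)\le\delta/2.\tag{13}$$
Hence the indices with $|P_i|>\lambda$ contribute at most $\delta/2$ to (8), for any $q$ with $|q|\le8\lambda$ and $\mathsf D_0q\le\lambda I$ on $B_3$.

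*Step 3: the remaining jets.* Suppose the proposition fails for every integer $\Theta$, and take counterexamples reduced to (11). Along a subsequence, $\lambda$ is constant and
$$\sum_{|P_i|\le\lambda}\nu_i\,\delta_{(x_i,v_i,H_i)}$$
converges weakly to a compactly supported measure $\theta$. The $x$-marginal of $\theta$ is absolutely continuous, by the upper bound on $\nu$. The inequalities $s_{ij}\ge0$ pass to the limit, so any two points of $\operatorname{supp}\theta$ satisfy
$$(v'-v)\cdot(x'-x)\le\tfrac12(H+H')(x'-x,x'-x).\tag{14}$$

In particular, the pairs $(x,\lambda x-v)$ form a monotone set with values in $B_{4\lambda}$. Extend it by Debrunner–Flor, select a value $\xi(x)$ at each point, and put $w(x)=\lambda x-\xi(x)$. Then $|w|\le8\lambda$ on $B_4$, and
$$(w(x')-w(x))\cdot(x'-x)\le\lambda|x'-x|^2.$$

We claim that, for $x$ outside a Lebesgue null set,
$$v=w(x)\quad\text{and}\quad H\ge\mathsf D_0w(x)\qquad\text{for all }(x,v,H)\in\operatorname{supp}\theta.\tag{15}$$
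The first assertion follows from Mignot's theorem. For the second, fix $e\in\mathbb Q^d$ and $\alpha\in\mathbb Q$. Let $Z$ be the projection to $\mathbb R^d$ of the compact set $\operatorname{supp}\theta\cap\{H(e,e)\le\alpha\}$. Almost every $x\in Z$ is a density point of $Z$ at which the monotone set is differentiable. At such a point there are $x'\in Z$ of the form $x'=x+\tau(e+o(1))$ with $\tau\downarrow0$. Dividing (14) by $\tau^2$ gives $\mathsf D_0w(x)(e,e)\le\alpha$. There are countably many pairs $(e,\alpha)$, so (15) follows.

Let $q_s$ be the mollification of $w$ at scale $s<1$. It satisfies $|q_s|\le8\lambda$ and $\mathsf D_0q_s\le\lambda I$ on $B_3$. At every point of differentiability, $q_s\to w$ and $\nabla q_s\to\nabla w$ as $s\to0$. By (15) and dominated convergence,
$$\int\Big(|v-q_s(x)|+\big(H-\mathsf D_0q_s(x)\big)^-\Big)\,d\theta\longrightarrow0,$$
since the integrand is at most $11\lambda$.

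Fix $s$ such that the integral is less than $\delta/2$. The integrand is continuous, so weak convergence and (13) show that $q_s$ satisfies (8) far along the subsequence. Also $\|q_s\|_{C^4(B_3)}\le\Theta$ eventually. This is a contradiction. ∎

#### 3.2.2 The problem on the manifold

For a jet $P$ and a length $R$, put
$$\|P\|=\sum_i\nu_i|P_i|,\qquad\sigma(P)=R^{-d-2}\sum_{\operatorname{dist}(x_i,x_j)\le6R}\nu_i\nu_j\,s_{ij}(P).$$

**Proposition 3.** *There are $K_0\ge1$ and $r_0>0$, depending only on $M$ and $\Lambda$, such that the following holds under the hypotheses of Theorem 3.1(ii), with $R=K_0r$. If $s_{ij}(P)\ge0$ whenever $\operatorname{dist}(x_i,x_j)\le7R$, then*
$$\langle(b,a),P\rangle\ge c\,\sigma(P)-CR\|P\|.$$

*Proof.* We will choose $\delta\in(0,1)$, then $\Theta$ from Proposition 2, then $K_0\ge C\Theta$, and finally $r_0$. The constants $c,C$ below do not depend on these choices. Write $\sigma=\sigma(P)$ and $\tau=\sigma+R\|P\|$.

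*Step 1: local fields.* Take a maximal $R/2$-separated set $\{y_\alpha\}$. Take a partition of unity $\chi_\alpha$, supported in $B(y_\alpha,R)$, with $|\nabla^k\chi_\alpha|\le CR^{-k}$ for $k\le4$.

Use normal coordinates on $B(y_\alpha,3R)$, writing fields and jets with lower indices. The Christoffel symbols are $O(R)$ and their derivatives are $O(1)$. Hence $z_{ij}=x_j-x_i+O(R|x_j-x_i|^2)$.

Replace $H_i$ by $\tilde H_i=H_i+CR|P_i|I$. For $C$ large, the Euclidean quantities $\tilde s_{ij}$ formed from $(v_i,\tilde H_i)$ satisfy
$$0\le s_{ij}\le\tilde s_{ij}\le s_{ij}+CR^3(|P_i|+|P_j|).$$
With sums over the points of $B(y_\alpha,3R)$, define
$$\sigma_\alpha=R^{-d-2}\sum\nu_i\nu_j\tilde s_{ij},\qquad\|P\|_\alpha=\sum\nu_i|P_i|,\qquad\tau_\alpha=\sigma_\alpha+R\|P\|_\alpha .$$
Bounded overlap gives $\sum_\alpha\tau_\alpha\le C\tau$.

Apply Proposition 2 to the points $x_i/R$, the masses $\nu_i/R^d$ and the jets $(v_i/R,\tilde H_i)$. Its constant $A$ depends only on $M$ and $\Lambda$. Scaling back, we get $u_\alpha=p_\alpha+q_\alpha$ with
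$$|\partial^kq_\alpha|\le C\Theta\sigma_\alpha R^{1-k-d}\qquad(k\le4)\tag{16}$$
and
$$\sum_{x_i\in B(y_\alpha,2R)}\nu_i\Big(\frac{|v_i-u_\alpha(x_i)|}R+\big(H_i-\mathsf Du_\alpha(x_i)\big)^-\Big)\le C\delta\sigma_\alpha+CR\|P\|_\alpha.\tag{17}$$
In (17) we used $|\mathsf Du_\alpha-\mathsf D_0u_\alpha|\le CR|u_\alpha|$ and $|u_\alpha(x_i)|\le|v_i|+|v_i-u_\alpha(x_i)|$.

By (9), (16) and (17),
$$|\partial^kp_\alpha|+|\partial^ku_\alpha|\le C\Theta\tau_\alpha R^{-1-k-d}\qquad(k\le4).\tag{18}$$
The operator $\mathsf D^3-\mathsf D_0^3$ has order two. Its coefficients are bounded with all their derivatives, and its leading coefficients are $O(R)$. Define
$$\Phi(u)=|u|+|\mathsf Du|+|\mathsf D^3u|+R|\nabla\mathsf D^3u|.$$
Since $\mathsf D_0^3p_\alpha=0$, estimates (16) and (18) give
$$\Phi(u_\alpha)\le C\Theta\tau_\alpha R^{-d-2}.\tag{19}$$

*Step 2: gluing.* Let $x\in B(y_\alpha,R)\cap B(y_\beta,R)$. After rescaling by $R$, the transition between the two charts is within $O(R^2)$ of an affine map in $C^5$. Indeed, before rescaling, its second derivatives are $O(R)$ by the transformation law of the Christoffel symbols, and its higher derivatives are $O(1)$.

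By (16) and (18), on $B(x,R)$ the field $u_\alpha-u_\beta$ is therefore a cubic polynomial in the chart at $y_\alpha$, plus a remainder whose $k$-th derivatives are at most $C\Theta(\tau_\alpha+\tau_\beta)R^{1-k-d}$. By (17), its $L^1(\nu)$ norm on that ball is at most $CR(\tau_\alpha+\tau_\beta)$. Applying (9) to the polynomial gives
$$|\nabla^k(u_\alpha-u_\beta)(x)|\le C\Theta(\tau_\alpha+\tau_\beta)R^{1-k-d}\qquad(k\le4).$$

Let $u=\sum\chi_\alpha u_\alpha$. Locally $u=u_\beta+\sum\chi_\alpha(u_\alpha-u_\beta)$. The last estimate and (19) thus bound $\Phi(u)(x)$ by $C\Theta R^{-d-2}\sum_{y_\alpha\in B(x,R)}\tau_\alpha$. Consequently
$$\int\sup_{B(x,10R)}\Phi(u)\;d(\mu+\nu)(x)\le C\Theta R^{-2}\tau.\tag{20}$$

Write $P-Ju=(v_i',H_i')_i$. Since $\sum\nabla\chi_\alpha=0$, at $x_i$ we have
$$v_i'=\sum\chi_\alpha(v_i-u_\alpha),\qquad H_i'=\sum\chi_\alpha(H_i-\mathsf Du_\alpha)+\sum\operatorname{sym}\big(\nabla\chi_\alpha\otimes(v_i-u_\alpha)\big).$$
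So (17) yields
$$\sum\nu_i\big(|v_i'|/R+(H_i')^-\big)\le C\delta\sigma+CR\|P\|.\tag{21}$$

Ellipticity gives $a_i:H\ge\Lambda^{-1}|H|-CH^-$. Apply this to $P-Ju$, and apply (5) and (20) to $Ju$. The result is
$$\langle(b,a),P\rangle\ge\Lambda^{-1}\sum\nu_i|H_i'|-C\delta\sigma-CR\|P\|-C\Theta K_0^{-2}\tau.\tag{22}$$

*Step 3: the smooth field contributes little to $\sigma$.* Fix a Lipschitz function $\psi\ge0$ equal to $1$ on $[0,6]$ and to $0$ on $[7,\infty)$. Put
$$k(x,y)=R^{-d-2}\psi(\operatorname{dist}(x,y)/R),\qquad F=k\,s^u.$$
By (4), $|\nabla F(x,y)|\le CR^{1-d}\sup_{B(x,7R)}\Phi(u)$. The transport in (1) and estimate (20) give
$$\Big|\iint F\,dm\,dm-\iint F\,d\mu\,d\mu\Big|\le CrR\cdot\Theta R^{-2}\tau=C\Theta K_0^{-1}\tau.$$

In the second integral write $y=\exp_x(\ell e)$ with $|e|=1$. Then $d\mu(y)$ is a constant times $(1+O(R^2))\ell^{d-1}d\ell\,de$. The function $\mathsf D^3u(e,e,e,e)$ is a derivative along the geodesic flow. That flow preserves the Liouville measure, so this function and all its translates along the flow have integral zero on the unit tangent bundle. By (4), only the term $O(R^2)$ survives, and (20) gives $|\iint F\,d\mu\,d\mu|\le C\Theta R^2\tau$.

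We have $m_i\asymp\nu_i$, and $s_{ij}(P)\ge0$ on the support of $k$. Splitting $P=(P-Ju)+Ju$ therefore gives
$$c\,\sigma\le\sum m_im_jk(x_i,x_j)s_{ij}(P)\le C\sum\nu_i\Big(\frac{|v_i'|}R+|H_i'|\Big)+C\Theta(K_0^{-1}+R^2)\tau.$$
Combining this with (21) and (22),
$$\langle(b,a),P\rangle\ge(c-C\delta)\sigma-C\Theta(K_0^{-1}+R^2)\tau-CR\|P\|.$$
Now choose $\delta$ small, $K_0$ large and $r_0$ small, in this order. ∎

#### 3.2.3 Conclusion of the proofs

*Proof of Theorem 3.1.* By (4),
$$|s_{ij}(Ju)|\le\tfrac1{12}r^2|z_{ij}|^2\sup_{B(x_i,r)}|\mathsf D^3u|$$
on every edge. Inserting this into (3) proves (i).

For (ii), take $R,c,C$ from Proposition 3. Let $W^0$ have weights $2c\,\nu_i\nu_jR^{-d-2}$ on the pairs at distance at most $6R$. Then $\langle\operatorname{mom}(W^0),P\rangle=c\,\sigma(P)$.

The moments of graphs of range $7R$ form a finitely generated, hence closed, convex cone $\mathcal C$. Let $\mathcal B$ be the compact convex set of collections whose drifts and tensors are within $CR$ of those of $(b,a)-\operatorname{mom}(W^0)$ at each vertex.

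Suppose $\mathcal B\cap\mathcal C=\emptyset$. Then some jet $P$ is non-negative on $\mathcal C$ and negative on $\mathcal B$. By (3), the first property means $s_{ij}(P)\ge0$ at distances up to $7R$. The second implies
$$\langle(b,a),P\rangle-c\,\sigma(P)+CR\|P\|<0,$$
contrary to Proposition 3. So some graph $W^1$ of range $7R$ has its moments in $\mathcal B$. Then $W=W^0+W^1$ has all the required properties, for $K$ large enough. ∎

*Proof of Theorem 3.2.* For (i) it suffices to consider graphs with $e(W)\le1$, for which $\operatorname{tr}a_i\le2d$. The quantities $\int\operatorname{div}u\,d\nu$ and $\langle\operatorname{mom}(W),Ju\rangle$ differ by at most $e(W)\int(|u|+|\mathsf Du|_1)\,d\nu$. Now apply Theorem 3.1(i).

For (ii) put $\varepsilon=D(X,r)$. The functional $u\mapsto\int\operatorname{div}u\,d\nu$ is dominated by the sum of the two seminorms in Definition 2.1. By Hahn–Banach it is a sum of two functionals, each dominated by one of them. The first depends only on $Ju$. By duality it equals $-\langle(b,a-I),Ju\rangle$ for some $b,a$ with $|b_i|\le\varepsilon$ and $|a_i-I|\le\varepsilon$. The second is then $\langle(b,a),Ju\rangle$, and it is bounded by $d\,r^2[u]_r$. Apply Theorem 3.1(ii) with the constant $\max(\Lambda,d,1/\eta)$. ∎

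*Proof of Corollary 3.3.* Theorem 3.2 and Proposition 1 give the equivalences. For (c), note that a graph with small defect is normalized by a factor $1+O(e(W))$. The spectral statement follows from (6) and Proposition 4 in the Appendix. ∎

### 3.3 Keeping few edges

Minimizing a fixed polyhedral norm of the moment errors, subject to (6), is a linear program in the weights. Graphs that attain our bounds up to a constant factor can be computed in this way.

The cone of moments lies in a space of dimension $nd(d+3)/2$. By Carathéodory's theorem, every graph has a reweighted subgraph with the same moments and at most that many edges. On $\mathbb S^2$, therefore, **$5n$ edges suffice for every pointwise and equivariance bound in this paper**, whatever the range. This reduction may destroy (6), and we make no spectral claim for the reduced graph.

## 4 Uniform and non uniform sampling schemes

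### 4.1 The HEALPix sampling

The HEALPix sampling $X_N$ has $n=12N^2$ points, to which we give equal masses [4]. They lie on the rings $\cos\theta_k=Z(k/N)$, $1\le k\le4N-1$, where
$$Z(s)=1-\tfrac{s^2}3\ \text{ on }[0,1],\qquad Z(s)=\tfrac{4-2s}3\ \text{ on }[1,3],\qquad Z(4-s)=-Z(s).$$
Ring $k$ carries $n_k=4\min(k,N,4N-k)$ equally spaced points.

**Theorem 4.1.** *There are absolute constants $C,k_0,N_0$ such that, for $N\ge N_0$, $X_N$ carries a graph of range $C/N$ with at most $k_0$ neighbors per vertex and*
$$\max_i|Lf(x_i)-\Delta f(x_i)|\le\frac CN\|f\|_{C^3},\qquad\operatorname{Eq}(W)\le\frac CN.$$
*For each fixed $\ell$, the eigenvalues of $-L$ in positions $\ell^2+1,\dots,(\ell+1)^2$ equal $\ell(\ell+1)+O_\ell(1/N)$. Their unit eigenvectors lie within $O_\ell(1/N)$, in $L^2(\nu)$, of sampled spherical harmonics of degree $\ell$.*

*Proof.* Direct computation gives
$$\frac{n_k}n=\frac{|Z'(k/N)|}{2N},\qquad|Z'|\asymp\sqrt{1-Z^2},\qquad|Z''|\le|Z|,\qquad\sin\theta_k\le\frac{n_k}{4N}.\tag{23}$$
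The gaps between rings, and between consecutive points on a ring, are thus comparable to $1/N$. So $X_N$ is $c/N$-separated, and it is regular at the scales between $C/N$ and $1$ with an absolute constant.

We show that $D(X_N,C/N)=0$. The theorem then follows from Theorem 3.2 and Propositions 1 and 4. Put $\phi=\operatorname{div}u$. Let $\bar\nu$ be obtained by spreading the mass of each ring uniformly over its circle.

*From points to circles.* We compare logarithmic potentials, as is done for other isolatitude sets in [21]. Use the conformal coordinate $\zeta=y+i\varphi$, where $y=\log\tan(\theta/2)$ and $\varphi$ is the longitude. Let $\zeta_k=y_k+i\varphi_k$ be one point of ring $k$, and set
$$U_k=\log\big|1-e^{n_k(\zeta-\zeta_k)}\big|-n_k(y-y_k)_+ .$$
This function is harmonic near the poles. The measure $\Delta U_k/2\pi$ consists of unit masses at the points of the ring, minus the same total mass spread over the circle. With $U=\sum_kU_k$ and $dA$ the area element,
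$$\int\phi\,d(\nu-\bar\nu)=\frac1{2\pi n}\int U\,\Delta\phi\,dA.$$

Put $t=N|\theta-\theta_k|$. Since $dy=d\theta/\sin\theta$, (23) gives
$$|y-y_k|\ge\log\Big(1+\frac{|\theta-\theta_k|}{\sin\theta_k}\Big)\ge\log\Big(1+\frac{4t}{n_k}\Big).$$
As $n_k\ge4$, it follows that $e^{-n_k|y-y_k|}\le(1+t)^{-4}$. Hence $|U_k|\le-\log(1-(1+t)^{-4})$.

This bound is decreasing and integrable on $(0,\infty)$, and the $\theta_k$ are $c/N$-separated. So the mean of $|U|$ over every ball of radius $1/N$ is at most $C$. By Fubini, (1) and (2),
$$\Big|\int\phi\,d(\nu-\bar\nu)\Big|\le\frac C{N^2}\int\sup_{B(x,1/N)}|\Delta\phi|\,d\mu(x)\le\frac C{N^2}[u]_{C/N}.$$

*From circles to the sphere.* Average $u$ over the rotations about the polar axis and the reflections in meridian planes. The result $\bar u$ is zonal and points along the meridians, so $\bar u=\nabla F$ for a smooth $F$. The zonal average of $\phi$ is $\Delta F$, which we write as $\psi(z)$ with $z=\cos\theta$.

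Put $G=-\frac12\psi(Z)Z'$. By (23), $\int\phi\,d\bar\nu$ is the trapezoid sum with step $1/N$ for $\int_0^4G=\int\phi\,d\mu=0$. Between consecutive nodes,
$$G''=-\tfrac12\big(\psi''(Z)Z'^3+3\psi'(Z)Z'Z''\big).$$
Therefore
$$\Big|\int\phi\,d\bar\nu\Big|\le\frac C{N^2}\int_{-1}^1\big((1-z^2)|\psi''|+|z\psi'|\big)\,dz\le\frac C{N^2}\int|\nabla^2\Delta F|\,d\mu.$$
The last step uses that the Hessian of $\psi(z)$ has eigenvalues $(1-z^2)\psi''-z\psi'$ and $-z\psi'$.

Since $\bar u$ is a gradient, $\nabla^4F$ differs from its symmetrization $\mathsf D^3\bar u$ by curvature terms bounded by $C(|\bar u|+|\mathsf D\bar u|)$. Averaging does not increase $L^1(\mu)$ norms. So the last integral is at most $C[u]_{C/N}$.

Together the two estimates give $|\int\operatorname{div}u\,d\nu|\le CN^{-2}[u]_{C/N}$, as required. ∎

*Remark.* No matrix has a better uniform rate on $C^3$. A bump of width $c/N$ gives a function $f$ that vanishes on $X_N$ and has $\|f\|_{C^3}\le1$ and $\Delta f(x_1)\ge c/N$.

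### 4.2 Equal area samplings

We say that $X$ has *cells of radius $h$* if $M$ is partitioned into sets $V_i\subset B(x_i,h)$ with $\mu(V_i)=\nu_i$. For equal masses this is the type of hypothesis used in [1, 3].

**Theorem 4.2.** *There are $c,C>0$, depending only on $M$, such that the following holds whenever $X$ has cells of radius $h$.*

*(i) $E(X,r)\le C(h^2/r^2+r)$ for all $r\le c$.*

*(ii) If $h\le r\le c\sqrt h$, one can move each point by at most $h$ so that the new sampling $X'$ has $E(X',r)\ge c\,h^2/r^2$.*

*Proof.* (i) Since $E\le1$, we may assume that $r/h$ exceeds a large constant. The sampling is regular at all scales between $2h$ and $1$, with $\Lambda$ depending only on $M$. Put $\phi=\operatorname{div}u$ and
$$\mathcal I=\int\sup_{B(x,h)}|\nabla\phi|\,d\mu(x).$$
Comparing on each cell gives
$$\Big|\int\phi\,d\nu\Big|\le h\mathcal I,\qquad\int|\phi|\,d\mu\le\int|\phi|\,d\nu+h\mathcal I.$$

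For $h\le S\le S_0(M)$ we have the interior gradient estimate
$$|\nabla\phi(x')|\le\frac C{S^{d+1}}\int_{B(x',S)}|\phi|\,d\mu+C\int_{B(x',S)}\frac{|\Delta\phi(y)|}{\operatorname{dist}(x',y)^{d-1}}\,d\mu(y).$$
Let $x'\in B(x,h)$. The part of the last integral over $B(x,2h)$ is at most $Ch\sup_{B(x,2h)}|\Delta\phi|$. On the rest, $\operatorname{dist}(x',y)\ge\frac12\operatorname{dist}(x,y)$. Integrating in $x$ and using (2), we get
$$\mathcal I\le CS^{-1}\int|\phi|\,d\mu+CS[u]_{3h}.$$
If $S/h$ is large, these inequalities combine to give
$$\Big|\int\phi\,d\nu\Big|\le C\frac hS\int|\phi|\,d\nu+ChS\,[u]_r.$$
Taking $S=\min(S_0,cr^2/h)$ yields $D(X,r)\le C(h^2/r^2+h)$. Apply this and (7) at scale $r/K$.

(ii) Let $S=C_1r^2/h$, with $C_1$ large. By the choice of $c$, $S$ is small. In a fixed chart, with a fixed cutoff $\chi$, put $u=S\chi\sin(x^1/S)\,\partial_1$ and $\phi=\operatorname{div}u$. Then $|\nabla^ju|\le CS^{1-j}$ for $j\le3$, and $\int|\nabla\phi|\,d\mu\ge c/S$.

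Form $X^\pm$ by moving each point a distance $h$ in the direction of $\pm\nabla\phi$, leaving critical points fixed. Then
$$\int\phi\,d\nu^+-\int\phi\,d\nu^-\ge2h\int|\nabla\phi|\,d\mu-C\frac{h^2}{S^2}\ge c\,\frac hS.$$
For one of the two signs, Definition 2.1 gives $ch/S\le C\,D(X^\pm,r)+Cr^2/S^2$. The last term equals $Ch/(C_1S)$ and can be absorbed. Theorem 3.2(i) finishes the proof. ∎

Consider $\mathbb S^2$ with equal masses and $h\asymp n^{-1/2}$. A ball of radius $r\ge2h$ holds $k\asymp nr^2$ points. The worst case least defect over such samplings is then of order $1/k$, for $k$ up to $n^{1/3}$. So any $k\to\infty$ with $k=o(n)$ gives convergence, and in general no bounded $k$ does.

### 4.3 Non uniform samplings

For a probability measure $\rho$ on $M$ put
$$D_0(\rho)=\sup_u\frac{|\int\operatorname{div}u\,d\rho|}{\int(|u|+|\mathsf Du|_1)\,d\rho}\in[0,1],$$
with the convention $0/0=0$. Every smooth function of mean zero is a divergence, so $D_0(\rho)=0$ only for $\rho=\mu$.

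**Theorem 4.3.** *Let the measures of the samplings $X_n$ converge weakly to $\rho$, and let $r_n\to0$.*

*(i) $\liminf E(X_n,r_n)\ge D_0(\rho)$.*

*(ii) Suppose $\rho$ has a density with values in $[\rho_-,\rho_+]\subset(0,\infty)$. If $r_n\to0$ slowly enough, then*
$$\lim E(X_n,r_n)=D_0(\rho)\le\frac{\rho_+-\rho_-}{\rho_++\rho_-}.$$
*The last inequality is an equality if the density is $\rho_+$ on one side of a piece of smooth hypersurface and $\rho_-$ on the other.*

*(iii) For the equiangular grids of $\mathbb S^2$ with equal masses, $E(X_n,r_n)\to1$. Consequently, the equivariance error of normalized graphs of range $r_n$ eventually exceeds an absolute positive constant.*

*Proof.* (i) Fix $u$ in Definition 2.1, let $n\to\infty$, and use Theorem 3.2(i).

(ii) Let $\rho_*$ be the harmonic mean of $\rho_-$ and $\rho_+$. Writing $\rho$ also for the density, we have
$$\int\operatorname{div}u\,d\rho=\int(1-\rho_*/\rho)\operatorname{div}u\,d\rho.$$
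This gives the bound on $D_0$, and in particular $D_0<1$.

Fix a small $r$. For large $n$, $X_n$ is $(r,\Lambda)$-regular with $\Lambda$ independent of $r$. The symbol of $\mathsf D^3$ sends $v$ to the polynomial $e\mapsto(\xi\cdot e)^3(v\cdot e)$, so it is injective for $\xi\ne0$. The elliptic $W^{3,p}$ estimate with $p>d$ gives
$$\|u\|_{C^2}\le C\sup(|u|+|\mathsf D^3u|)\le Cr^{-d}[u]_r.$$
The functions $\pm\operatorname{div}u-D_0(|u|+|\mathsf Du|_1)$ with $[u]_r\le1$ are thus uniformly bounded and uniformly Lipschitz. Their $\rho$-integrals are non-positive. By weak convergence, their integrals over $X_n$ are at most $r^2$ for large $n$, uniformly in $u$. Hence $D(X_n,r)\le D_0$.

Theorem 3.2(ii) now gives $E(X_n,Kr)\le D_0+Kr$ for large $n$, with $K$ independent of $r$. A diagonal argument and (i) give the limit.

For the equality case, let $t$ be the signed distance to the hypersurface. Take $u=s\chi\,\psi(t/s)\nabla t$, where $\chi\ge0$ is a local cutoff and $\psi$ is an even bump decreasing on $[0,1]$. On the support of $u$ we have $u=O(s)$ and $\mathsf Du=\chi\psi'(t/s)\,dt\otimes dt+O(s)$. The quotient defining $D_0$ tends to $(\rho_+-\rho_-)/(\rho_++\rho_-)$ as $s\to0$.

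(iii) The grid $(\theta,\varphi)=(\pi j/2N,\pi k/N)$, $0\le j,k<2N$, has limiting measure $d\theta\,d\varphi/2\pi^2$. Let $u=\psi(\theta)\partial_\theta$, where $\psi$ is supported in $[s,\pi/2]$, equals $1$ on $[2s,1]$, and is monotone on the two remaining intervals. The eigenvalues of $\mathsf Du$ are $\psi'$ and $\psi\cot\theta$. Therefore
$$D_0\ge\frac{\int\psi\cot\theta\,d\theta}{\pi/2+2+\int\psi\cot\theta\,d\theta}\longrightarrow1\qquad(s\to0).$$
Now use (i) and Proposition 1. ∎

Part (iii) covers the graph of [5]. On this grid, no local graph has asymptotically smaller defect than the empty one. By part (ii), a grid whose resolution is doubled inside a spherical cap has limiting least defect exactly $3/5$.

*Remark.* The equiangular obstruction is also present in mean square. For $N\ge2$, the harmonic $Y=\frac12(3\cos^2\theta-1)$ has grid mean $\frac14$ and grid mean square $\frac{11}{32}$. If $L$ is any symmetric matrix with zero row sums, then $LY$ has mean zero. So $\|LY-\kappa Y\|^2\ge\frac2{11}\|\kappa Y\|^2$ for every scalar $\kappa$.

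## 5 Conclusions

### 5.1 Comparison of the sampling schemes

For equal masses on $\mathbb S^2$, the results are as follows.

| Sampling | Range | Least defect |
|---|---|---|
| HEALPix | $Cn^{-1/2}$ | $O(n^{-1/2})$ |
| Cells of radius $O(n^{-1/2})$, worst case | $\sqrt{k/n}$, with $C\le k\le n^{1/3}$ | $\asymp1/k$ |
| Limiting density $\rho$, bounded above and below | tending to $0$ slowly | tends to $D_0(\rho)$ |
| Equiangular | tending to $0$ | tends to $1$ |

### 5.2 Final remarks and open problems

For non-negative weights and uniform errors, the two questions of Section 1.1 are answered. HEALPix does not force the number of neighbors to grow, although some equal area samplings force the neighborhoods to grow. An orthogonal Fourier matrix requires the plain average over the vertices to satisfy the divergence theorem, in the sense of Definition 2.1, and on regular samplings it requires nothing more. This also explains the advantage of a mass matrix. With Voronoi volumes as masses, Theorem 4.2(i) applies to every sampling of mesh size $h$, including the equiangular grid.

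Three limitations remain. The constant $K$, and with it $k_0$, comes from a compactness argument and is not explicit. The sufficiency half of the criterion assumes regularity at a single scale, so it does not treat edge lengths adapted to a strongly graded sampling. Finally, we have not determined the least mean square error.

## 6 Appendix

**Proposition 4.** *Let $X_n$ be $(r_n,\Lambda)$-regular. Let $W_n$ have range $Kr_n$ and satisfy (6), with $K$ fixed. Assume $\varepsilon_n=e(W_n)+r_n\to0$. Then the $k$-th eigenvalue of $-L_n$ is $\lambda_k+O(\varepsilon_n)$, where $\lambda_k$ is the $k$-th eigenvalue of $-\Delta$. Each corresponding unit eigenvector is within $O(\varepsilon_n)$, in $L^2(\nu)$, of a sampled eigenfunction for $\lambda_k$. The constants may depend on $k$ and $K$.*

*Proof.* We use an interpolation map as in [10], and drop the index $n$. Let $Q(f)=\frac12\sum w_{ij}(f_i-f_j)^2$ be the quadratic form of $-L$ on $L^2(\nu)$.

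Let $\psi\ge0$ be Lipschitz, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Divide the functions $\nu_i\psi(\operatorname{dist}(\cdot,x_i)/r)$ by their sum to obtain a partition of unity $\omega_i$. Regularity gives
$$\omega_i+r|\nabla\omega_i|\le C\nu_ir^{-d},\qquad\int\omega_i\,d\mu\ge c\nu_i.$$
Put $\tilde f=\sum\omega_if_i$. Then $\nabla\tilde f=\sum_{i,j}\omega_j(f_i-f_j)\nabla\omega_i$ and $f_i-\tilde f=\sum_j\omega_j(f_i-f_j)$. By Cauchy–Schwarz and (6), for every smooth $g$,
$$\|\tilde f\|_{H^1}^2\le C\big(\|f\|_\nu^2+Q(f)\big),\qquad\|f-g\|_\nu^2\le C\big(r^2Q(f)+\|\tilde f-g\|_\mu^2+r^2\|\nabla g\|_\infty^2\big).$$

Fix a large $\Omega$. Let $\mathcal V$ be the span of the eigenfunctions with eigenvalue at most $\Omega$, and take $g$ to be the projection of $\tilde f$ onto $\mathcal V$. Then
$$\|f-g\|_\nu^2\le\big(C\Omega^{-1}+C_\Omega r^2\big)\big(\|f\|_\nu^2+Q(f)\big).$$
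If $f$ is orthogonal to the samples of $\mathcal V$, the left side is at least $\|f\|_\nu^2$. So $Q(f)\ge c\,\Omega\|f\|_\nu^2$ for such $f$ and large $n$.

Since $\int Lg\,d\nu=0$, Proposition 1 gives $\int\Delta g\,d\nu=O(\varepsilon)$ for each fixed smooth $g$. Apply this to the products of eigenfunctions, with their means removed. It shows that the samples of an orthonormal eigenbasis of $\mathcal V$ have Gram matrix $I+O(\varepsilon)$. By Proposition 1, they are also eigenvectors up to residuals $O(\varepsilon)$.

Thus $-L$ is within $O(\varepsilon)$ of a block diagonal self-adjoint operator. Its first block is $\operatorname{diag}(\lambda_j)_{\lambda_j\le\Omega}$, and its second block is at least $c\,\Omega$. Choose $c\,\Omega>\lambda_k+1$ and $\Omega>\lambda_k$. The perturbation theorems of Weyl and Davis–Kahan complete the proof. ∎
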